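\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\title{The Exact Thresholds for Randomized Broadcasting\\
in $1$-Activating Ad Hoc Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic broadcasting on a synchronous multiple access channel with an unlimited number of anonymous stations.
Packets are injected by a leaky-bucket adversary that activates at most one station per round.
Algorithms may be randomized, and messages may carry any number of control bits.
We determine the threshold injection rate for stability.
It equals $\frac{1}{\sqrt2}=0.7071\ldots$ with collision detection and $\frac14+\frac1{\sqrt6}=0.6582\ldots$ without it.
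For each kind of channel, a single algorithm handles every rate below the threshold, with expected packet delay linear in the burstiness for each fixed rate.
It uses private coins and needs neither a global clock nor knowledge of the adversary.
For every rate above the threshold there is an adversary, of sufficiently large finite burstiness, against which the backlog of every algorithm grows linearly with probability~$1$.
\end{abstract}

\section{Introduction}

A multiple access channel delivers a message only in a round in which exactly one station transmits.
When the stations form a fixed known set, they can be scheduled well enough to keep the channel stable at full load~\cite{CKR}.
When anonymous stations come and go, some rounds are lost on finding out who has packets.
The basic question about such a channel is how much of its bandwidth must be lost in this way.

Anantharamu and Chlebus~\cite{AC} introduced \emph{ad hoc channels} to study this question without statistical assumptions about traffic.
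An adversary of type $(\rho,b)$ injects packets at rate~$\rho$, with bursts limited by~$b$.
It may give many packets to one station, but it is \emph{$1$-activating}: at most one new station appears in a round.
They gave a deterministic algorithm with bounded latency at rate~$\frac12$, and showed that no deterministic algorithm has bounded latency at rate~$\frac34$.
Their impossibility argument foresees the actions of the algorithm, so it does not limit algorithms that toss coins.

We determine what the channel can carry when randomization is allowed as well.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|}
\hline
& with collision detection & without collision detection\\
\hline\hline
deterministic, attained in \cite{AC} & $\rho\le\frac12$ & $\rho\le\frac12$\\
\hline
deterministic, excluded in \cite{AC} & $\rho\ge\frac34$ & $\rho\ge\frac34$\\
\hline\hline
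randomized, attained here & $\rho<\frac1{\sqrt2}$ & $\rho<\frac14+\frac1{\sqrt6}$\\
\hline
any algorithm, excluded here & $\rho>\frac1{\sqrt2}$ & $\rho>\frac14+\frac1{\sqrt6}$\\
\hline
\end{tabular}
\caption{\label{tab:results}
Injection rates for algorithms with control bits against $1$-activating adversaries.
The first two rows concern worst-case latency and the third concerns expected delay.
The last row asserts instability for a sufficiently large~$b$, depending on~$\rho$.}
\end{table}

\paragraph{Our results.}
Throughout the paper, let
\[
\rho^*=\begin{cases}
\frac1{\sqrt2} & \text{for channels with collision detection,}\\[2pt]
\frac14+\frac1{\sqrt6} & \text{for channels without collision detection,}
\end{cases}
\qquad\text{and}\qquad \mu=1-\rho^* .
\]
We show that $\rho^*$ is the threshold for stability against $1$-activating adversaries; see Table~\ref{tab:results}.

Theorem~\ref{thm:impossible} gives, for every $\rho>\rho^*$, a number $b$ and one random injection pattern of type $(\rho,b)$ that defeats all algorithms.
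The number of pending packets grows linearly almost surely.
This holds even if the stations share a clock and random bits and know the distribution of the pattern.

Theorem~\ref{thm:algorithm} gives an algorithm that handles all $\rho<\rho^*$ and all~$b$, against adversaries that see the whole past of the execution.
A packet waits more than $x$ rounds with probability at most $e^{-c\sqrt x}$, for $x\ge Cb$, where $c$ and $C$ depend only on~$\rho$.
A station listens and transmits only while it holds a packet.
The algorithm uses control bits, and we do not limit their number.
Neither theorem covers the rate $\rho=\rho^*$ itself.

The two constants arise as follows.
Suppose that each round activates a station with probability $p=1-q$.
Examining past rounds one at a time loses $q$ rounds per examined round.
With collision detection, examining them in pairs loses $(p^2+q^2)/2$.
These losses are equal at $p=1/\sqrt2$, which turns out to be a worst density.
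Without collision detection, a failed examination of a pair shows only that its two rounds are alike.
One may then examine one of them alone, or first pair it with a third round.
These two methods tie at $q=1/\sqrt6$, where the loss is $\frac34-\frac1{\sqrt6}$.

The main difficulty is to exclude all other methods, since failed transmissions of overlapping groups create arbitrarily complicated dependencies.
We use the fact that the sets of stations consistent with the feedback form a union-closed family.
Progress is measured by the size of a smallest certificate that no further station exists.

\paragraph{Related work.}
The closest result is due to Molle~\cite{Molle}.
Following the upper bounds of Pippenger~\cite{Pippenger}, he found the capacity of a channel with collision detection under independent Bernoulli arrivals of single packets, for all $p\ge0.568$.
The tie between single rounds and pairs at $1/\sqrt2$ goes back to that work, and so does the method of giving an algorithm free information in order to simplify its state.
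For channels with collision detection, our contribution is to show that this number governs adversarial traffic.
This requires an algorithm for all injection patterns, and an impossibility proof that survives control bits and the leaky-bucket constraint.
We know of no earlier counterpart of the threshold without collision detection.

Channels that report only success or failure were studied under stochastic arrivals by Berger et al.~\cite{BMTW}, using group testing, and by Mehravari and Berger~\cite{MB}.
Foss et al.~\cite{FHT} stabilized such channels at rates below~$1/e$.
Letting a known station transmit along with a group, to tell silence from collision, is an established device; see~\cite{MB} and the procedure Echo of Kowalski and Pelc~\cite{KP}.
Our certificates are a one-sided form of the teaching sets of Goldman and Kearns~\cite{GK}.
From~\cite{AC} we take the verification of past rounds by segments, the virtual queue of stations, and the ``over'' bit.

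Randomized algorithms under adversarial arrivals were studied by Bender et al.~\cite{BFHKL}.
Constant throughput without collision detection, and with no limit on simultaneous activations, was obtained in~\cite{BKKP}.
Aldawsari et al.~\cite{ACK} analyzed the algorithms of~\cite{AC} on a fixed set of stations.
See~\cite{Survey} for a survey of the area.

\section{Technical preliminaries}

\paragraph{Ad hoc channels.}
We use the model of~\cite{AC}.
A round consists of transmissions, feedback, injections and local computation, in this order.
A message holds at most one packet and some control bits.
If exactly one station transmits, then its message is \emph{heard} by every listening station.
Otherwise the round is \emph{void}.
With \emph{collision detection}, the feedback in a void round also tells whether anybody transmitted.

A station is \emph{active} when it holds a packet that has not been heard, and \emph{passive} otherwise.
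It sends its packets in the order of their injection.
There are infinitely many anonymous stations, all initially passive.
An injection into a passive station \emph{activates} it.
A station that is activated again is regarded as a new one.
Stations that have never been activated do not transmit, since infinitely many identical stations could only cause a predictable collision.

\paragraph{Adversaries.}
An adversary of type $(\rho,b)$, where $0<\rho\le1$ and $b\ge1$, injects at most $\rho t+b$ packets in any $t$ consecutive rounds.
All adversaries in this paper are $1$-activating.
They may also inject packets into stations that are already active.
They may know the entire past of the execution, but not future coin tosses.
The station activated in round $v$, if any, is called \emph{station~$v$}.
Round $v$ is \emph{occupied} if this station exists, and \emph{vacant} otherwise.

\paragraph{Algorithms and their quality.}
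In the terminology of~\cite{AC}, an algorithm is \emph{adaptive} if it uses control bits.
It is \emph{activation based} if passive stations stay in their initial state, and general algorithms are called \emph{full sensing}.
The \emph{delay} of a packet is the time from its injection until it is heard.
Let $Q_t$ be the number of packets pending after round~$t$.
An algorithm is \emph{stable} against an adversary if $\sup_t\E Q_t<\infty$.

\section{Limitations on randomized broadcasting}
\label{sec:limitations}

We reduce broadcasting to a search game.
Set
\[
r=1+\sqrt2\ \text{ with collision detection},\qquad r=\sqrt6-1\ \text{ without it}.
\]
The ground set of the game consists of $N$ \emph{random} elements and a nonempty finite set of \emph{sure} elements.
A hidden set $X$ contains all the sure elements, and each random element independently with probability $r/(1+r)$.
Thus $\Pr[X=x]$ is proportional to $r^{|x|}$.

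A \emph{query} is a set $S$.
If $|X\cap S|=1$, then the answer is the element of $X\cap S$.
Otherwise the answer is \emph{void}, and with collision detection it also tells whether $X\cap S$ is empty.
A strategy \emph{identifies} $X$ if no other set is consistent with the answers it receives.

We show that identification takes about $\mu N$ void answers.
A bound on the expectation would not suffice, because independent activations eventually violate every leaky-bucket constraint.
We prove a bound that fails with exponentially small probability, so that it survives conditioning on this constraint.

\paragraph{Certificates.}
Let $\cF$ be a family of subsets of a finite set, and let $x\in\cF$.
A \emph{certificate} of $x$ in $\cF$ is a set that is disjoint from $x$ and meets every member of $\cF$ properly containing~$x$.
Let $h_\cF(x)$ be the smallest size of a certificate.
Two properties follow from the definition.
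\begin{itemize}
\item[(H1)] If $x\in\cG\subseteq\cF$, then $h_\cG(x)\le h_\cF(x)$.
Equality holds if $\cG$ retains all supersets of $x$ in~$\cF$.
\item[(H2)] Let a nonempty set $B$ be disjoint from all members of $\cF$, and let $\cF'=\{y,\,y\cup B:y\in\cF\}$.
Then $h_{\cF'}(x\cup B)=h_\cF(x)$ and $h_{\cF'}(x)=h_\cF(x)+1$.
\end{itemize}

A family is \emph{union closed} if it contains the union of any two of its members.
For a set $S$, let $Z(x)=|x\cap S|$.
If $\cF$ is union closed, then so are its subfamilies defined by $Z\ge1$, by $Z\ge2$, by $Z\ne1$, or by a prescribed intersection with~$S$.
For $x\in\cF$ with $Z(x)\le1$, define
\[
\cF_x=\{y\in\cF: y\cap S=x\cap S\},\qquad d(x)=h_\cF(x)-h_{\cF_x}(x).
\]
Put $d(x)=0$ if $Z(x)\ge2$.
We write $\E[d;\mathcal E]$ for the expectation of $d$ times the indicator of an event~$\mathcal E$.

\begin{lemma}
\label{lem:certificates}
Let $\cF$ be nonempty and union closed, and let $\tau\ge0$.
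Draw $x\in\cF$ with probability $\nu(x)$ proportional to $r^{|x|}e^{-\tau h_\cF(x)}$.
Let $\pi_0,\pi_1,\pi_2$ be the probabilities of $Z=0$, $Z=1$ and $Z\ge2$.
Then:
\begin{itemize}
\item[\rm(a)] $\E[d;Z=1]\le\kappa\pi_2$, where $\kappa=\max\{m r^{1-m}: m=2,3,\ldots\}$;
\item[\rm(b)] $\E[d;Z=0]\le\min(\pi_0,\pi_1/r)+\pi_2/r^2$;
\item[\rm(c)] $\Pr[d\ge k]\le2\max_{j\ge k}(j+1)r^{-j}$ for $k\ge1$;
\item[\rm(d)] if $Z(x)=0$ and $\cG=\{y\in\cF:Z(y)\ne1\}$, then $h_\cG(x)\ge h_\cF(x)-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$ with $Z(x)\le1$, and let $T_0$ be a smallest certificate of $x$ in $\cF_x$.
For $0\le i<d(x)$, we define $y_i$ and $T_{i+1}$ recursively.
Let $y_i$ be the union of all members of $\cF$ disjoint from $T_i$.
Then $x\subseteq y_i\in\cF$, and $T_i$ is a certificate of $y_i$ in $\cF$.
Therefore
\[
h_\cF(y_i)\le|T_i|=h_{\cF_x}(x)+i<h_\cF(x).
\]
In particular $y_i\ne x$.
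Since $y_i$ misses $T_0$, it is not in $\cF_x$, so it contains an element of $S\setminus x$.
Add this element to $T_i$ to obtain $T_{i+1}$.

We say that $x$ \emph{charges} the $d(x)$ sets $y_i$.
The numbers $Z(y_i)$ are strictly decreasing and exceed $Z(x)$.
Every set $y$ charged by $x$ satisfies
\begin{equation}
\label{eq:charge}
\nu(x)\le r^{Z(x)-Z(y)}\,\nu(y).
\end{equation}
Moreover, $y$ and $x\cap S$ determine $x$, because $x$ is the largest member of $\cF_x$ contained in~$y$.
Indeed, if $x'\in\cF_x$ and $x'\subseteq y$, then $x\cup x'$ belongs to $\cF_x$ and misses $T_0$, so it equals~$x$.

Hence a set $y$ with $Z(y)=m$ is charged by at most one set with $Z=0$.
It is charged by at most $m$ sets with $Z=1$, and by none of them unless $m\ge2$.
Summing~\eqref{eq:charge} over the charges gives~(a).
Among the charges made by sets with $Z=0$, those with $Z(y)\ge2$ contribute at most $\pi_2/r^2$.
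Those with $Z(y)=1$ contribute at most $\pi_1/r$, and also at most $\pi_0$, since each $x$ makes at most one such charge.
This gives~(b).
If $d(x)\ge k$, then $Z(y_0)-Z(x)\ge k$, and summing~\eqref{eq:charge} over the pairs $(x,y_0)$ gives~(c).

For (d), let $T$ be a smallest certificate of $x$ in $\cG$.
Every proper superset of $x$ in $\cF$ that misses $T$ has exactly one element in~$S$.
This element is the same for all such sets, as otherwise the union of two of them would belong to $\cG$ and miss~$T$.
Adding it to $T$, if there is any such set, gives a certificate in~$\cF$.
\end{proof}

Consecutive terms in the definition of $\kappa$ have ratio $(m+1)/(mr)$.
So $\kappa=2/r$ with collision detection, and $\kappa=3/r^2$ without it.

\paragraph{Positions and their potential.}
A \emph{position} is a partition of the ground set into a \emph{core} $D$ and some nonempty \emph{blocks}, together with a nonempty union-closed family $\cF$ of subsets of~$D$.
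It represents all sets that are the union of a member of $\cF$ and any collection of blocks.
A block is \emph{present} in such a set or \emph{absent} from it.
The \emph{potential} of a represented set $x$ is
\[
\Phi(x)=\gamma\,h_\cF(x\cap D)+\sum_{B\text{ absent from }x}w_B ,
\]
with the following constants.

With collision detection we use no blocks, and $\gamma=1$.
Initially $\cF$ consists of all sets that contain the sure elements.

Without collision detection, the initial core consists of the sure elements, $\cF=\{D\}$, and each random element is a block.
A block is \emph{small} if it has one element, and \emph{large} otherwise.
We set
\[
\gamma=\frac{r^2}{3}=0.7003\ldots,\qquad
w_B=\begin{cases}\beta=\dfrac{2+r^2}{2(1+r)}=0.8371\ldots&\text{if $B$ is small,}\\[6pt] 1&\text{if $B$ is large.}\end{cases}
\]

In the initial position, each random element outside $X$ contributes $1$ to the potential with collision detection, and $\beta$ without it.
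In both cases $\E\Phi(X)=\mu N$.
A position that represents only one set has potential~$0$.

For $\theta\ge0$, the \emph{tilted law} of a position gives a represented set $x$ probability proportional to $r^{|x|}e^{-\theta\Phi(x)}$.
Under this law the core and the blocks are independent, and the core has the law of Lemma~\ref{lem:certificates} with $\tau=\theta\gamma$.
If $p_B$ and $q_B$ are the probabilities that a block $B$ is present and absent, then
\begin{equation}
\label{eq:odds}
p_B/q_B\ge r\ \text{ for small }B,\qquad p_B/q_B\ge r^2\ \text{ for large }B.
\end{equation}

A \emph{refinement} for a query partitions the represented sets into classes.
The answer to the query is constant on each class, and each class is represented by a new position.
We think of a referee who tells the class of~$X$.
The \emph{loss} $\Delta(x)$ is the old potential of $x$ minus its new potential.

\begin{lemma}
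\label{lem:step}
There are absolute constants $C,c>0$ such that every position and query have a refinement for which $\Delta\ge0$ and, under every tilted law,
\[
\E\Delta\le\Pr[\text{the answer is void}]
\qquad\text{and}\qquad
\Pr[\Delta\ge k]\le Ce^{-ck}\quad\text{for all }k\ge0.
\]
\end{lemma}

\begin{proof}
Let $S$ be the query.
The symbols $Z$, $d$ and $\pi_i$ refer to the core of the given position.

With collision detection, the referee tells just the answer.
Then $\Delta=d$, by (H1).
Since $r^2=2r+1$, Lemma~\ref{lem:certificates} gives
\[
\E\Delta\le\pi_0+\Bigl(\frac1{r^2}+\frac2r\Bigr)\pi_2=\pi_0+\pi_2 .
\]
The tail bound follows from Lemma~\ref{lem:certificates}(c).

Assume now that there is no collision detection.
By Lemma~\ref{lem:certificates} and the choice of $\gamma$,
\begin{equation}
\label{eq:core}
\gamma\,\E[d;Z=1]\le\pi_2,\qquad
\gamma\,\E[d;Z=0]\le\gamma\min(\pi_0,\pi_1/r)+\pi_2/3 .
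\end{equation}
We call $\Pr[\text{void}]-\E\Delta$ the \emph{surplus}.
The referee has two operations on blocks.
To \emph{open} $B$ is to tell whether it is present, and to move it to the core with this status fixed.
This loses $w_B$ if $B$ is absent.
To \emph{absorb} $B$ is to move it to the core without telling anything.
By (H2), this loses $w_B-\gamma$ if $B$ is absent.
Neither operation loses anything if $B$ is present.
Conditioning a tilted law on the result of an opening gives the tilted law of the new position.

We construct a refinement with nonnegative surplus by induction on the number $m$ of blocks that meet~$S$.

\emph{Case 1: some block $B$ has at least two elements in $S$.}
Open $B$.
If it is present, then the answer is void and the referee stops.
Otherwise continue by induction.
The surplus is at least $p_B-q_Bw_B\ge0$.

In the remaining cases, each of the $m$ blocks has exactly one element in~$S$.

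\emph{Case 2: $m=0$.}
Tell just the answer.
By Lemma~\ref{lem:certificates}(d), (H1) and~\eqref{eq:core}, the expected loss is at most $\gamma\pi_0+\pi_2\le\pi_0+\pi_2$.

\emph{Case 3: $m=1$.}
Absorb the block, and tell just the answer.
Write $p,q,w$ for the parameters of this block.
By (H1), (H2) and Lemma~\ref{lem:certificates}(d), the answers and losses are as follows.
\begin{center}
\begin{tabular}{c|ccc}
& $Z=0$ & $Z=1$ & $Z\ge2$\\
\hline
block absent & void, at most $w$ & not void, $w+\gamma d$ & void, $w-\gamma$\\
block present & not void, $\gamma d$ & void, $0$ & void, $0$
\end{tabular}
\end{center}
So the surplus is at least
\[
\pi_0q(1-w)+\pi_1(p-qw)+\pi_2\bigl(1-q(w-\gamma)\bigr)-p\gamma\,\E[d;Z=0]-q\gamma\,\E[d;Z=1].
\]
Let $\pi_*=\min(\pi_0,\pi_1/r)$.
Using $\pi_0\ge\pi_*$, $\pi_1\ge r\pi_*$ and~\eqref{eq:core}, we bound this from below by
\[
\pi_*\,q\Bigl[(r-\gamma)\frac pq+1-(1+r)w\Bigr]+\pi_2\Bigl[\frac{2p}3-q(w-\gamma)\Bigr].
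\]
The second bracket is positive, since $p>q$ and $w-\gamma<\frac13$.
We have $r-\gamma\ge r/2$.
By~\eqref{eq:odds}, the first bracket is at least $r^2/2+1-(1+r)\beta=0$ for a small block, and at least $r^3/2-r>0$ for a large one.

\emph{Case 4: $m\ge2$ and $\pi_0=0$.}
Let $k=\min(m,3)$.
Absorb $k$ of the $m$ blocks, with parameters $q_j,w_j$, and let $P=q_1\cdots q_k$.
Tell whether $X\cap S$ has at least two elements in the enlarged core.
If it has, then the answer is void and nothing more is lost.

Otherwise $Z=1$ and the $k$ blocks are absent, which has probability $P\pi_1$.
Tell the one element, at a loss of $\gamma(k+d)$.
Then open the other $m-k$ blocks one at a time, stopping at the first present one.
The answer is void exactly when such a block is found.
Since $q_Bw_B\le p_B$, these openings contribute a nonnegative amount to the surplus.
Hence the surplus is at least
\[
1-P\pi_1-\sum_{j=1}^k(w_j-\gamma)q_j-\gamma kP\pi_1-P\gamma\,\E[d;Z=1]
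\ \ge\
1-\sum_{j=1}^k(w_j-\gamma)q_j-(1+k\gamma)P ,
\]
where we used~\eqref{eq:core} and $\pi_1+\pi_2=1$.
The right side decreases in each $q_j$.
By~\eqref{eq:odds}, we may substitute $q_j=1/(1+r)$ for small blocks and $q_j=1/(1+r^2)$ for large ones.
The resulting values, rounded down, are these.
\begin{center}
\begin{tabular}{c|cccc}
number of large blocks & 0 & 1 & 2 & 3\\
\hline
$k=2$ & 0.488 & 0.531 & 0.557 & \\
$k=3$ & 0.621 & 0.625 & 0.619 & 0.606
\end{tabular}
\end{center}
Thus the surplus is at least $0.488$, and it is at least $0.606$ when $m\ge3$.

\emph{Case 5: $m\ge2$ and $\pi_0=1$.}
There are three sub-cases.

If $m=2$, tell just the answer.
A void answer means that the two blocks have the same status, and we merge them into one large block.
Any other answer determines both blocks, and we move them to the core.
With $s_j=p_j/q_j$, the surplus equals
\[
q_1q_2\bigl[\,2+s_1s_2-(1+s_2)w_1-(1+s_1)w_2\,\bigr].
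\]
The bracket increases in $s_1$ and $s_2$, so it suffices to check the extreme values in~\eqref{eq:odds}.
For two small blocks it is $0$, by the definition of~$\beta$.
For one small and one large block it is $2+r^3-(1+r^2)\beta-(1+r)$, which is $0$ because $r^2+2r=5$.
For two large blocks it is $r^4-2r^2>0$.

If $m=3$ and all three blocks are small, absorb them and tell just the answer.
They have the same parameters $p,q$, with $q\le1/\sqrt6$.
After the absorption, a further $2\gamma$ is lost if exactly one is present, at most $\gamma$ if none is, and nothing otherwise.
The surplus is at least
\[
1-(1+2\gamma)\,3(1-q)q^2-\gamma q^3-3(\beta-\gamma)q .
\]
This decreases on $[0,1/\sqrt6]$ and exceeds $0.07$ at the right endpoint.

In the remaining sub-case, either $m=3$ and one of the blocks $B$ is large, or $m\ge4$ and we let $B$ be any of the blocks.
Open $B$.
If it is absent, continue with Case~5 for $m-1$ blocks.
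If it is present, continue with Case~4 for $m-1$ blocks.
For $m=3$, the surplus is at least $0.488\,p_B-q_B$, which is positive since $1/r^2<0.476$.
For $m\ge4$, it is at least $0.606\,p_B-w_Bq_B$, which is positive since also $\beta/r<0.578$.

In Case~5, the original core contributes nothing to $X\cap S$.
So all its estimates, including the calls to Case~4, where $d=0$, depend only on the blocks.
They hold for any law of the core that is independent of the blocks.

\emph{Case 6: $m\ge2$ and $0<\pi_0<1$.}
Tell whether $Z=0$.
By~\eqref{eq:core}, the expected loss is at most $\frac r3(1-\pi_0)\le0.484\,(1-\pi_0)$.
If $Z=0$, continue with Case~5, which applies by the preceding remark.
If $Z\ge1$, then the potential is unchanged, by (H1), so the conditional law is the tilted law of the new position.
Continue with Case~4.
The surplus is at least $(0.488-0.484)(1-\pi_0)$.

All the losses above are nonnegative.
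In any run of this procedure, at most three blocks are affected other than by opening.
Hence $\Delta\le d+4+J$, where $J$ is the number of opened blocks that are absent.
Each opened block is present with conditional probability at least $\frac12$, and the openings stop no later than at the second present block.
So $J$ has an exponential tail, and so does $d$, by Lemma~\ref{lem:certificates}(c).
\end{proof}

\begin{lemma}
\label{lem:game}
For every $\eta>0$ there is $c_\eta>0$ with the following property.
For any deterministic strategy that makes at most $3N$ queries, the probability that it identifies $X$ with at most $(\mu-\eta)N$ void answers is at most $e^{-c_\eta N}$.
\end{lemma}

\begin{proof}
Refine each query as in Lemma~\ref{lem:step}.
Let $\Phi_i$ be the potential of $X$ after $i$ queries, and let $W_i$ be the number of void answers among them.
Keep both constant after the strategy stops.
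Given what the referee has told so far, $X$ is distributed on the represented sets in proportion to $r^{|x|}$.
Therefore, conditionally on this information,
\[
\E\, e^{-\theta(W_{i+1}+\Phi_{i+1})}=\E\, e^{-\theta(W_i+\Phi_i)}\cdot\E_\theta\, e^{\theta(\Delta-I)} ,
\]
where $\E_\theta$ refers to the tilted law and $I$ indicates a void answer.
Apply $e^z\le1+z+z^2e^{|z|}$ and both bounds of Lemma~\ref{lem:step}.
They show that the last factor is at most $1+C\theta^2$ for $0\le\theta\le\theta_0$, with absolute constants $C$ and $\theta_0>0$.

The initial potential is a sum of $N$ independent variables in $[0,1]$, each of mean~$\mu$.
So $\E e^{-\theta\Phi_0}\le e^{-\theta\mu N+\theta^2N}$, and
\[
\E\, e^{-\theta(W_{3N}+\Phi_{3N})}\le e^{-\theta\mu N+(1+3C)\theta^2N}.
\]
If $X$ is identified, then $\Phi_{3N}=0$.
By Markov's inequality, the probability in question is at most $e^{-\theta\eta N+(1+3C)\theta^2N}$.
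It remains to take $\theta$ small enough.
\end{proof}

\paragraph{Impossibility above the threshold.}
We now turn the game into an adversary.

\begin{theorem}
\label{thm:impossible}
For every $\rho\in(\rho^*,1]$ there are $b$, $\eta>0$ and a random $1$-activating injection pattern, chosen independently of the execution and always of type $(\rho,b)$, such that for every algorithm
\[
\liminf_{t\to\infty}Q_t/t\ge\eta\qquad\text{with probability }1 .
\]
This includes adaptive full-sensing algorithms with shared random bits, in which stations may keep transmitting after becoming passive.
\end{theorem}

\begin{proof}
Let $\eta=(\rho-\rho^*)/7$ and $p=r/(1+r)$.
Then $p=1/\sqrt2$ with collision detection and $p=1-1/\sqrt6$ without it, so $p\le\rho^*$.
Partition time into frames of $L$ rounds.
The first round of each frame activates a station with $\lfloor(\rho-p-\eta)L\rfloor$ packets.
Each other round activates a station with one packet, independently with probability~$p$.
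Condition each frame on having between $(p-\eta)L$ and $(p+\eta)L$ of these random activations.
Choose $L$ so large that this condition has probability at least $\frac12$, that $\eta L\ge1$, and that $(\ln2)/L\le c_\eta/4$.
Every frame receives between $(\rho-3\eta)L$ and $\rho L$ packets, so the pattern is of type $(\rho,2L)$.

Fix a multiple $t$ of $L$.
Consider the game on $\{1,\ldots,t\}$ whose sure elements are the first rounds of frames, with $X$ the set of occupied rounds.
Here $N\ge(1-\eta)t\ge t/2$.
Fix the shared random bits and, for each $v$, the private random bits of station~$v$.
The packets given to station $v$, if it exists, are determined by~$v$.
So the feedback up to a round determines whether station $v$ would transmit in this round, and what it would send.
Take as the query the set of all $v$ that would transmit, omitting those whose existence contradicts the feedback.
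The answer determines the next feedback, including all control bits.
The first $t$ rounds of the algorithm are thus a deterministic strategy, defined for every~$X$.

Extend this strategy by the query $\{1,v\}$ for each random element $v$ that has not occurred as an answer.
Such a query is void exactly when $v\in X$, and then station $v$ has a pending packet.
The extended strategy identifies $X$ with at most $t+N\le3N$ queries.

Suppose that $Q_t\le\eta t$.
Then at least $(\rho-4\eta)t$ packets were heard, so the number of void answers is at most
\[
(1-\rho+4\eta)t+\eta t=(\mu-2\eta)t\le(\mu-\eta)N .
\]
Conditioning the frames multiplies probabilities by at most $2^{t/L}$.
By Lemma~\ref{lem:game},
\[
\Pr[Q_t\le\eta t]\le2^{t/L}e^{-c_\eta t/2}\le e^{-c_\eta t/4}.
\]
The same bound holds after averaging over the random bits.
By the Borel--Cantelli lemma, almost surely $Q_t>\eta t$ for all large multiples $t$ of~$L$.
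Finally, $Q_t$ decreases by at most one per round.
\end{proof}

\section{An adaptive activation based broadcast}
\label{sec:algorithm}

We present an algorithm called \textsc{Shuffled-Queue}.
Stations that have been discovered wait in a virtual first-in-first-out \emph{queue}, whose first station is called the \emph{front}.
The front picks a \emph{segment} of consecutive past rounds and announces a random ordering of them.
The rounds of the segment are then verified in this order.
The adversary has already decided which of them are occupied, so only their number matters.
We first describe the verification of one segment.

\paragraph{Tests and steps.}
We call the rounds of a segment \emph{slots}.
In a \emph{plain test} of a set of slots, the stations activated in them transmit a packet each, with their names.
In a \emph{covered test} the front transmits as well, so it is heard exactly when all the tested slots are vacant.
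A void test is called a \emph{miss}.
A slot is \emph{settled} when the feedback shows whether it is occupied.

Let $a_1,a_2,a_3,a_4$ be the next unsettled slots in the announced order.
We use three procedures.
\begin{description}
\item[Pair] (with collision detection only).
Make a plain test of $\{a_1,a_2\}$.
This settles both slots.
\item[Chain of order $K$] (without collision detection, for $2\le K\le4$).
Make plain tests of $\{a_1,a_j\}$ for $j=2,\ldots,K$, stopping when a message is heard.
A miss shows that $a_j$ has the same status as~$a_1$.
A message heard in the test of $\{a_1,a_j\}$ therefore settles $a_1,\ldots,a_j$.
If all these tests are misses, then a final test of $\{a_1\}$ settles all $K$ slots.
\item[Screen.]
Make a covered test of $\{a_1,a_2\}$.
If it is a miss, make a plain test of the same set.
This settles both slots, since a second miss means that both are occupied.
\end{description}

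A \emph{step} has a parameter $p\in[0,1]$, which is an estimate of the density of occupied slots.
Let $q=1-p$ and $u=\min(p,q)$.
Let $u_0=\mu$ with collision detection and $u_0=\frac13$ without it.
The step is as follows.
\begin{enumerate}
\item If $p\le u_0$, perform a screen.
\item If $q\le u_0$, perform a pair or a chain of order~$2$, according to the channel.
Then settle two more slots, each by a plain test of its own.
\item If $u>u_0$ and there is collision detection, perform a pair.
\item If $u>u_0$ and there is no collision detection, perform a chain of the order given in Table~\ref{tab:chains}.
\end{enumerate}
The final test of a chain is plain if $p\ge\frac12$, and covered otherwise.
A step settles at most four slots, and it never makes more tests than it settles slots.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$K$ & range of $u$ & misses $f_K(u)$ & slots $g_K(u)$ & $f_K/g_K$ at the endpoints\\
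\hline\hline
2 & $(\frac13,\frac1{\sqrt6}]$ & $1-2u+3u^2$ & $2$ & $\frac13$, \ $\mu$\\
3 & $(\frac1{\sqrt6},0.45]$ & $2-5u+5u^2+u^3$ & $3-2u+2u^2$ & $\mu$, \ $0.3407\ldots$\\
4 & $(0.45,\frac12]$ & $3-9u+11u^2-4u^3+3u^4$ & $4-5u+5u^2$ & $0.3388\ldots$, \ $0.3409\ldots$\\
\hline
\end{tabular}
\caption{\label{tab:chains}
The chains used without collision detection, with their expected numbers of misses and settled slots on independent slots.
Here $\mu=\frac34-\frac1{\sqrt6}=0.3417\ldots$}
\end{table}

\begin{lemma}
\label{lem:one-step}
Let a step with parameter $p$ be applied to slots that are occupied independently with probability~$p$.
Suppose that it makes $T$ tests with $M$ misses, and settles $R$ slots of which $V$ are vacant.
Then
\[
\E[M-\mu R]\le0\qquad\text{and}\qquad\E[T-R+V/8]\le0 .
\]
\end{lemma}

\begin{proof}
A screen has $\E M=(1-q^2)+p^2=2p$, which is at most $2\mu$ in case~1.
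A pair has $\E M=1-2u+2u^2$.
This equals $2\mu$ at $u=\mu=1-1/\sqrt2$ and decreases up to $u=\frac12$, which covers case~3.

A chain of order $K$ has
\[
\E M=\sum_{j=2}^K(p^j+q^j)+u^K=f_K(u),\qquad
\E R=2+\sum_{j=2}^{K-1}(p^j+q^j)=g_K(u).
\]
Each polynomial $f_K-\mu g_K$ has a positive second derivative on $[0,\frac12]$.
By Table~\ref{tab:chains}, it is nonpositive at both ends of the range in which it is used.
This covers case~4.

In case~2 we have $R=4$.
With collision detection, $\E M=1+2u^2\le1+2\mu^2=4\mu$.
Without it, $\E M=1+3u^2\le\frac43<4\mu$.

For the second inequality, note that $\E V\le4q$.
In case~1, $\E[R-T]=q^2\ge q/2$.
In the other cases $p\ge\frac14$, and $R-T\ge1$ whenever the first test is not a miss.
So $\E[R-T]\ge2pq\ge q/2$.
\end{proof}

A segment is verified by successive steps.
The parameter of a step is the fraction of occupied slots among those of the segment settled so far, and it is $0$ for the first step.
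When fewer than four slots remain, each is settled by a plain test of its own.

\begin{lemma}
\label{lem:segment}
There is an absolute constant $C_0$ with the following property.
Let a fixed segment with $n$ slots, $k$ of them occupied, be verified in a uniformly random order.
Then the total numbers $T$ of tests and $M$ of misses satisfy $T\le n$ and
\[
\E M\le\mu n+C_0\sqrt n,\qquad \E T\le n-\frac{n-k}8+C_0\sqrt n .
\]
\end{lemma}

\begin{proof}
Let $p_j$ and $p_j'$ be the fractions of occupied slots among the first $j$ and the last $n-j$ slots in the random order.
The variance of the hypergeometric distribution gives $\E|p_j-p_j'|\le j^{-1/2}+(n-j)^{-1/2}$ for $0<j<n$.

Condition on the statuses of the first $j$ slots.
They determine whether a step begins at slot $j+1$.
The law of the next four statuses is within total variation distance $4|p_j-p_j'|+6/(n-j)$ of four independent trials with probability~$p_j$.
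The two variables in Lemma~\ref{lem:one-step} are bounded by an absolute constant.
Hence their conditional expectations for such a step are at most $\cO(|p_j-p'_j|+1/(n-j))$.
Taking expectations and summing over $j$ gives $\cO(\sqrt n)$.
The first step and the leftover slots add $\cO(1)$.
\end{proof}

\paragraph{Sessions.}
Fix an integer $n_0$ such that $2/n_0+C_0/\sqrt{n_0}\le\frac1{64}$.
It is an absolute constant.
An execution consists of \emph{sessions}, separated by silent rounds.
The queue is nonempty throughout a session.

A round is \emph{loaded} if it belongs to a session and, at its beginning, the stations in the queue hold at least two packets in total.
Let $A_t$ be the number of consecutive loaded rounds ending with round $t$, so that $A_t=0$ if $t$ is not loaded.
Define
\[
n(t)=n_0+\lfloor\sqrt{A_t}\rfloor .
\]
This is the length of a segment chosen in round~$t$.
It grows while the queue stays loaded, which removes the need to know~$\rho$.

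The \emph{lag} $\ell_t$ in a round $t$ of a session is the number of unverified rounds before~$t$.
They are always the $\ell_t$ rounds immediately preceding~$t$.
Outside sessions we put $\ell_t=2n_0$.
The rules of the algorithm are given in Figure~\ref{fig:algorithm}.

\begin{figure}[ht]
\hrule\smallskip
\textbf{Algorithm} \textsc{Shuffled-Queue}
\smallskip\hrule
\begin{description}
\item[Founding.]
Station $v$ listens from round $v+1$.
It founds a session in round $v+2n_0$ if it is still active, and either it has heard no message or the last message it heard closed a session.
The queue then consists of $v$ alone, and the rounds up to $v$ count as verified.

\item[Deciding.]
In each round $t$ of a session in which no phase is in progress, including the founding round, the front transmits alone.
\begin{itemize}
\item If $\ell_t\ge n(t)$, it opens a \emph{phase} for the segment of the $n(t)$ oldest unverified rounds.
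It draws a uniformly random ordering of the segment and announces it.
\item Otherwise the round is \emph{free}.
A free round that is not loaded closes the session.
\end{itemize}

\item[Verifying.]
A phase consists of its opening round and the tests of its segment, with one round in which the front transmits alone after every $n_0$ tests.
When an occupied slot is settled, its station joins the rear of the queue, unless its last packet has just been heard.
Ties are broken by names.
The segment becomes verified when the phase ends.

\item[Serving.]
The front includes a packet in its message if the round is loaded or free.
Otherwise it sends only control bits.
It leaves the queue when its last packet is heard.
\end{description}
\hrule
\caption{\label{fig:algorithm}The rules followed by active stations.}
\end{figure}

Every message carries the name of its sender and an ``over'' bit that marks the sender's last packet.
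It also carries the public state of the session: its clock, the queue, the lag and the progress of the current phase.
Names are activation rounds measured on this clock, so a station computes its name from its age.
A station whose slot belongs to a segment hears the opening of the corresponding phase.
The front knows whether a round is loaded, as it knows the length of the queue and its own packets.
It maintains $A_t$ and passes it on in its messages.
Thus the rules can be carried out by active stations alone.

\begin{lemma}
\label{lem:sessions}
Sessions do not overlap.
At the beginning of any round $t$, every active station outside the queue was activated in one of the $\ell_t$ preceding rounds.
Every loaded round either is a miss or delivers a packet.
\end{lemma}

\begin{proof}
We argue by induction on rounds.
A message is heard in any $n_0+1$ consecutive rounds of a session, and also in its first and last rounds.
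Let station $v$ be active in round $v+2n_0$.
If a session is in progress, then $v$ has heard one of its messages and does not found another.
If no session is in progress, then $v$ founds one, and no other station does so in this round.

A session closes with lag less than $n_0$ and an empty queue.
So the stations left behind have not yet reached age $2n_0$.
It follows that outside sessions all active stations are younger than $2n_0$, and that a founder is the oldest active station.
Within a session, a phase puts into the queue all stations of its segment that remain active.
This proves the first two claims.
The third holds because every message sent in a loaded round contains a packet.
\end{proof}

\paragraph{Packet delay.}
Fix an adversary of type $(\rho,b)$ with $\varepsilon=\rho^*-\rho>0$.
From now on, $C$ and $c$ denote positive constants that depend only on $\rho$ and may change between occurrences.

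We use the following standard estimate.
Consider the successive phases opened from some fixed round on, with segment lengths~$n_i$.
Stop at any point determined by the past, and no later than just before the first phase with $n_i>m$.
Suppose that phase $i$ determines a variable $\xi_i$ with $|\xi_i|\le2n_i$, whose expectation is nonpositive given everything that precedes the drawing of its ordering.
Then, for $\alpha,z>0$,
\begin{equation}
\label{eq:crossing}
\Pr\Bigl[\,\sum_{i\le j}(\xi_i-\alpha n_i)\ge z\text{ for some }j\Bigr]\le e^{-\alpha z/(2m)} .
\end{equation}
Indeed, Hoeffding's lemma shows that $\exp\bigl(\frac{\alpha}{2m}\sum_{i\le j}(\xi_i-\alpha n_i)\bigr)$ is a supermartingale, and the maximal inequality applies.
Lemma~\ref{lem:segment} holds under this conditioning.
The reason is that the occupied slots are fixed before the ordering is drawn, and later injections do not change which tests are misses.

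Call a round \emph{busy} if it belongs to a phase.
A \emph{busy run} is a maximal interval of busy rounds.
If it starts in round $s$, then $s$ is a founding round or follows a free round.
Therefore
\begin{equation}
\label{eq:lag}
\ell_s\le2\,n(s-1).
\end{equation}
Within a session, the lag increases by at most one per round.

\begin{lemma}
\label{lem:busy}
Fix $s$, $m$ and $z\ge C(m+b)$.
The probability that a busy run of at least $z$ rounds starts in round $s$, and that $n(t)\le m$ for $s-1\le t<s+z$, is at most $e^{-cz/m}$.
\end{lemma}

\begin{proof}
Let phase $i$, counted from round $s$, have $k_i$ occupied slots, make $T_i$ tests and last $D_i$ rounds.
Then $D_i\le T_i+2n_i/n_0\le2n_i$.
By Lemma~\ref{lem:segment} and the choice of $n_0$, estimate~\eqref{eq:crossing} applies to
\[
\xi_i=D_i-n_i+\frac{n_i-k_i}8-\frac{n_i}{64}.
\]
On the event in question, take the phases completed in the first $z$ rounds of the run.
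Let $D$ be their total duration and $N$ the total length of their segments.
Then $D\ge z-2m$ and $N\ge D/2$.
Also $N\le D+2m$, by~\eqref{eq:lag}.
The segments are consecutive and $\rho<\frac34$, so $\sum k_i\le\frac34N+b$.
Hence
\[
\sum\Bigl(\xi_i-\frac{n_i}{128}\Bigr)\ge\frac N{128}-2m-\frac b8\ge\frac z{512},
\]
and~\eqref{eq:crossing} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:loaded}
For every round $t$ and every $x\ge Cb$, we have $\Pr[A_t\ge x]\le e^{-c\sqrt x}$.
\end{lemma}

\begin{proof}
Let $\mathcal E(s,y)$ be the event that $A_s=y$ and $A_{s'}\le y+s-s'$ for all $s'\le s$.
If $A_t\ge x$, choose $s\le t$ that maximizes $A_s+s$, and put $y=A_s$.
Then $\mathcal E(s,y)$ holds, with $y\ge x$ and $t-y\le s\le t$.
By a union bound over $y$ and $s$, it suffices to prove that $\Pr[\mathcal E(s,y)]\le e^{-c\sqrt y}$ for fixed $s$ and $y\ge Cb$.

Put $t_0=s-y$ and $\lambda=\varepsilon y/8$.
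On $\mathcal E(s,y)$, round $t_0$ is not loaded and all rounds in $(t_0,s]$ are loaded.
We split the event according to the lag in round~$t_0$.

Suppose first that $\ell_{t_0}>\lambda$.
A round that is neither loaded nor busy has lag at most $2n_0\le\lambda$.
So $t_0$ is the $z$-th round of a busy run, for some~$z$.
Throughout $[t_0-z,t_0]$, the function $n(\cdot)$ is at most $m=n_0+\sqrt{2y+z}$.
By~\eqref{eq:lag}, we have $\lambda<2m+z$.
As $y$ is large, this forces $z\ge\varepsilon y/16$, and then $m\le C\sqrt z$.
By Lemma~\ref{lem:busy}, this case has probability at most $\sum_{z\ge\varepsilon y/16}e^{-c\sqrt z}$, which is of the required form.

Suppose next that $\ell_{t_0}\le\lambda$.
By Lemma~\ref{lem:sessions}, all but at most one of the packets heard in $(t_0,s]$ were injected in $[t_0-\ell_{t_0},s)$.
So the number of misses in $(t_0,s]$ is at least
\[
y-1-\rho(y+\lambda)-b\ \ge\ (\mu+\varepsilon)y-\lambda-b-1 .
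\]
Choose an integer $a$, depending only on $\varepsilon$, such that $C_0\sqrt n\le\varepsilon n/4$ for all $n\ge\sqrt a$.
Consider the phases opened in $(t_0+a,s]$.
Their segment lengths $n_i$ lie between $\sqrt a$ and $m=n_0+\sqrt y$, and they sum to at most $y+\lambda$.
The misses in $(t_0,s]$ outside these phases occur either in its first $a$ rounds or in one earlier phase, whose segment has at most $\lambda+a$ slots.
Let $M_i$ be the number of misses in phase $i$, counted to its end, and let $\xi_i=M_i-(\mu+\varepsilon/4)n_i$.
Then
\[
\sum\Bigl(\xi_i-\frac{\varepsilon n_i}4\Bigr)\ \ge\ \frac{\varepsilon y}2-3\lambda-2a-b-1\ \ge\ \frac{\varepsilon y}{16}.
\]
Apply~\eqref{eq:crossing} to the phases opened after round $t_0+a$, stopped before the first one with $n_i\notin[\sqrt a,m]$.
This is allowed by Lemma~\ref{lem:segment} and the choice of~$a$.
The resulting bound $e^{-\varepsilon^2y/(128m)}$ is again of the required form.
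\end{proof}

\begin{theorem}
\label{thm:algorithm}
For every $\rho<\rho^*$ there are $C,c>0$ with the following property.
Let \textsc{Shuffled-Queue} be executed against any $1$-activating adversary of type $(\rho,b)$.
Then, for every round $t$ and every $x\ge Cb$,
\[
\Pr[\text{some packet injected in round $t$ has delay greater than $x$}]\le e^{-c\sqrt x}.
\]
Consequently, the largest delay among the packets injected in any given round has expectation $\cO(b)$, and $\sup_t\E Q_t=\cO(b)$, with constants depending only on~$\rho$.
\end{theorem}

\begin{proof}
Let $B_t$ be the number of consecutive busy rounds ending with round~$t$, and let $z\ge Cb$.
If $B_t=z$, then either $A_{t'}\ge z$ for some $t'\in[t-z,t]$, or the event of Lemma~\ref{lem:busy} occurs with $m=n_0+\sqrt z$.
Applying Lemmas~\ref{lem:busy} and~\ref{lem:loaded} and summing over $z$, we obtain $\Pr[B_t\ge y]\le e^{-c\sqrt y}$ for $y\ge Cb$.

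Let $y\ge Cb$ be an integer.
With probability at least $1-e^{-c\sqrt y}$, both $A$ and $B$ stay below $y$ throughout $[t,t+2n_0+4y]$.
Then any $y$ consecutive rounds in this interval include one that is not busy and one that is not loaded.

Follow a packet injected in round $t$ for as long as it is pending.
Take a round $t_1\in(t+2n_0+y,\,t+2n_0+2y]$ that is not busy.
Its lag is at most $2n_0+\sqrt y<t_1-t$.
By Lemma~\ref{lem:sessions}, the station holding the packet is in the queue in round~$t_1$.
Take next a round $t_2\in[t_1,t_1+y)$ that is not loaded.
The packet is then the only one in the queue, so it is the next packet that the front will deliver.
Finally, take a round $t_3\in[t_2,t_2+y)$ that is not busy.
If the packet is still pending, then $t_3$ is free and the packet is heard.
Its delay is thus at most $2n_0+4y$, which proves the tail bound after adjusting the constants.

The bound on the expected delay follows by summation.
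Let $Y$ be the age of the oldest packet pending after round $t$, or $0$ if there is none.
Then $\Pr[Y\ge x]\le\sum_{y\ge x}e^{-c\sqrt y}$ for $x\ge Cb$, and $Q_t\le\rho(Y+1)+b$.
So $\E Q_t=\cO(b)$.
\end{proof}

The linear dependence on $b$ is optimal, since a burst of $b$ packets takes at least $b$ rounds to deliver.

\section{Conclusion}

We determined the threshold injection rate of ad hoc channels against $1$-activating adversaries, for randomized algorithms with control bits.
It is $\frac1{\sqrt2}$ with collision detection and $\frac14+\frac1{\sqrt6}$ without it.
Collision detection therefore raises the threshold.
Full sensing, a global clock, shared random bits and knowledge of the adversary's type do not.

We do not know whether stability is possible at the rate $\rho^*$ itself, and we have not optimized the dependence of the delay on $\rho^*-\rho$.
Theorem~\ref{thm:impossible} also applies to algorithms without control bits, and to adversaries allowed $k\ge2$ activations per round.
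Our algorithm covers neither setting, and it would be interesting to find the exact randomized thresholds there.

\end{document}
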